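# Learning Stochastic Finite Automata from Experts: a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

An expert for a stochastic deterministic finite automaton (sdfa) presents random strings and never repeats one. De la Higuera's theorem states that from such data one can learn, with probability one and in time polynomial in the size of the sample, the probabilities of a left infinite sdfa and the structure of an order-distinguishable one. We give a short and complete proof. For the probabilities, a single scan turns the expert's list into an ordinary sample with repetitions. For the structure, pumping a suffix turns the comparison of two prefixes into independent coin tosses.

**Keywords:** grammatical inference, identification with probability one, sampling without replacement, stochastic deterministic finite automata.

## 1 Introduction and Related work

When strings are drawn independently, frequencies converge to probabilities, and identification with probability one is well understood [Ang88]. For sdfa, Carrasco and Oncina [CO94, CO99] recover the structure by a breadth-first construction driven by a statistical test. De la Higuera and Thollard [HT00] recover rational probabilities exactly, as Cover [Cov73] had done for a single coin.

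In [Hig98] de la Higuera introduced *learning from an expert*. Here each string is drawn conditionally on being new, so only the order of the examples reflects their probabilities. His results can be collected in one statement. The two hypotheses are recalled in sections 3 and 4.

**Theorem**

*There are algorithms, running in time polynomial in the total length of the sample supplied by an expert, for which the following hold with probability one.*

1. *Given the structure of a left infinite sdfa, the estimated probabilities converge to the true ones. If these are rational, the estimates are exact from some point on.*
2. *For an order-distinguishable sdfa, the inferred structure is correct from some point on.*

*Hence an sdfa with rational probabilities and both properties is identified with probability one. Neither hypothesis can simply be omitted.*

The only earlier argument we know of is that of [Hig98]. It compares minimal ranks, pooled over all the prefixes that reach a state, while states are being merged. The comparisons that are counted depend on the sample, and in the compatibility test they involve overlapping sets of strings. They are nevertheless treated as independent trials, and convergence is only sketched.

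We change the algorithms so that these difficulties do not arise. No ranks are pooled, no states are merged or determinised, and every frequency is an average of trials that are independent by construction. The only results quoted are Hoeffding's inequality and the Borel–Cantelli lemma.

From [Hig98] we keep the two passes, the idea of asking which of $uv$ and $u'v$ comes first, and the observation that changes to finitely many strings obstruct learning. The breadth-first construction follows [CO94, CO99], and the rounding of estimates follows [Cov73, HT00]. Lemma 1 is folklore on size-biased permutations; see Gnedin [Gne23], who also notes their self-similarity for geometric weights. The condition we call separation says that no two states are almost-equivalent in the sense of Maletti and Quernheim [MQ11, MQ14]. Our contributions are the scan of section 3 and the pumping test of section 4.

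Section 2 fixes the notation, section 3 proves part 1, and section 4 proves part 2.

## 2 Preliminaries

Let $X$ be a finite alphabet and $\lambda$ the empty string. An *sdfa* $A=\langle X,Q,q_0,P,\delta\rangle$ generates a string as follows. In state $q$ it stops with probability $P(q,\lambda)$, or it writes a letter $a$ and moves to $\delta(q,a)$ with probability $P(q,a)$. Transitions of probability zero are left undefined. As usual there are no useless states: every state is reachable and can reach a *final* state, one with $P(q,\lambda)>0$. The *structure* of $A$ is its underlying finite automaton, up to the names of the states.

Let $p_q$ be the distribution generated from $q$, and write $p=p_{q_0}$ and $\delta(u)=\delta(q_0,u)$. Then $\delta(u)$ is defined exactly when $p(uX^*)>0$, and in that case

$$p(uv)=p(uX^*)\,p_{\delta(u)}(v).\tag{1}$$

The *expert* draws each string from $p$ conditioned on the strings not yet presented. The *sample* $S_n$ is the ordered list of the first $n$ strings, and its size is $\|S_n\|=\sum_{w\in S_n}(|w|+1)$. *Eventually* means: with probability one, for all sufficiently large $n$.

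We suppose that $A$ generates infinitely many strings. The hypotheses of sections 3 and 4 force this unless the language is $\{\lambda\}$, which our algorithm identifies from the first example.

Hoeffding's inequality [Hoe63] states that the average $F$ of $r$ independent $\{0,1\}$-valued variables, not necessarily identically distributed, satisfies

$$\Pr(|F-\mathrm EF|>\varepsilon)\le 2e^{-2r\varepsilon^2}.\tag{2}$$

The Borel–Cantelli lemma states that if the probabilities of a sequence of events have a finite sum, then with probability one only finitely many of the events occur.

**Lemma 1**

*(i) The expert's list can be obtained from a sequence of independent draws from $p$ by deleting the repetitions.*

*(ii) If $L_1,\dots,L_r$ are disjoint sets of positive probability, the first strings presented in each of them are independent, with distributions $p(\cdot\mid L_i)$.*

**Proof**

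Given the past, the next draw that is not a repetition follows $p$ conditioned on being new. This proves (i).

For (ii), condition on which $L_i$, if any, contains each draw. The first draws in $L_1,\dots,L_r$ now occupy fixed and distinct positions, so they are independent with distributions $p(\cdot\mid L_i)$. This joint distribution does not depend on the conditioning. ◇

From now on the expert is realised as in (i). In particular $S_n$ contains the first $n$ draws.

## 3 Learning the probabilities

Some hypothesis is needed. Suppose that two distributions give positive probability to $\lambda$ and are proportional on all other strings. Under both, $\lambda$ is presented first with positive probability, and given this event the two experts behave identically. So no learner can tell them apart with probability one.

**Example.** Let $\delta(q_0,a)=\delta(q_1,b)=q_1$, with $P(q_0,\lambda)=t$, $P(q_0,a)=1-t$ and $P(q_1,\lambda)=P(q_1,b)=1/2$. By the above, $t=1/2$ cannot be told from $t=1/3$, although the structure is known.

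**Definition 1** [Hig98]

An sdfa is *left infinite* if $\delta(u)=q_0$ for infinitely many $u$, that is, if $\delta(y)=q_0$ for some $y\ne\lambda$.

Given such a structure, find the first such $y$ by breadth-first search. By (1), a draw conditioned to begin with $y^k$ continues with a string of distribution $p$. So we wait for a prefix $y^k$ that has not been seen yet, and keep what follows it.

**Algorithm extract**

```
input : a sample S, the string y
k ← 0
for each w in S, in order of presentation, do
    if w = y^k v for some v then
        output v
        k ← |w| + 1
```

For instance, with $y=a$, the sample $[ab,\lambda,b,aaab,aa,aaaaa]$ yields $ab$, $b$, $\lambda$.

**Proposition 1**

*On the expert's infinite list, extract outputs an infinite sequence of independent strings of distribution $p$.*

**Proof**

Run the algorithm on the independent draws, repetitions included. After each step, no string read so far begins with $y^k$. Indeed, a skipped string does not. When $w$ is accepted, $k$ increases, so the earlier strings still do not, and $w$ itself is now too short. Thus a repetition is never accepted, and deleting the repetitions leaves the output unchanged.

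After each output, $k$ is determined by the past draws, and the future draws are independent of these. Since $p(y^kX^*)>0$, with probability one some future draw begins with $y^k$. By (1), the remainder of the first such draw has distribution $p$, whatever the past. ◇

**Proof of part 1 of the theorem**

For each state $q$ fix a string $u$ with $\delta(u)=q$, again by breadth-first search. Suppose that $N$ of the strings extracted from $S_n$ begin with $u$. Let $f(q,x)$ be the proportion of these that continue with the letter $x$, or that end there if $x=\lambda$.

By Proposition 1 and (1), we are counting the first $N$ of an infinite sequence of independent trials with success probability $P(q,x)$, and $N\to\infty$. By (2) and Borel–Cantelli, eventually

$$|f(q,x)-P(q,x)|\le N^{-1/3}.$$

For exact values, replace $f(q,x)$ by a fraction in $[0,1]$ of least denominator within $N^{-1/3}$ of it. Keep the unrounded values if the fractions at $q$ do not sum to 1. This preserves convergence. It takes polynomial time, because only denominators up to $N$ need be tried.

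If $P(q,x)=i/d$, every other fraction with denominator at most $d$ is at distance at least $1/d^2$ from it. Eventually $2N^{-1/3}<1/d^2$, and then the fraction chosen is $i/d$. ◇

## 4 Learning the structure

Here too a hypothesis is needed, even for minimal left infinite automata.

**Example.** Take two states $q_a$ and $q_b$, with $\delta(q,x)=q_x$ for $x\in\{a,b\}$. Give $(\lambda,a,b)$ the probabilities $(\frac13,\frac13,\frac13)$ at $q_a$ and $(\frac12,\frac14,\frac14)$ at $q_b$. The two choices of initial state give different structures, since the loop on the initial state has a different label. But $p_{q_a}(v)=\frac43p_{q_b}(v)$ for all $v\neq\lambda$. As in section 3, no learner identifies both.

The algorithm keeps one prefix for each state. It relies on a test, *compatible*, of whether two prefixes reach the same state.

**Algorithm learn-structure**

```
input : a sample S
R ← {λ}
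for each u in R, in order of insertion, do
    for each letter a such that ua is a prefix of a string of S do
        if compatible(ua, r) for some r in R
            then let a lead from u to the first such r
            else add ua to R and let a lead from u to ua
return this automaton, with initial state λ and final states R ∩ S
```

To describe the test, fix two distinct strings $u,u'$ for which $\delta(u)$ and $\delta(u')$ are defined. Whenever $p(uv)+p(u'v)>0$, the suffix $v$ defines a *race*, which $u$ *wins* if the first string presented from $\{uv,u'v\}$ is $uv$. By Lemma 1 this has probability

$$\pi(v)=\frac{p(uv)}{p(uv)+p(u'v)}.$$

A *pattern* is a triple of strings $(x,y,z)$ with $y\neq\lambda$. Its *size* is $|xyz|$. Its *score at level $m$* is the proportion of wins for $u$ in the races

$$v_j=x\,y^{jm}z,\qquad j=1,\dots,m^4,$$

provided all these races are defined. The score is a function of the expert's infinite list. It is *visible* if the sample contains at least one string of each race, and it can then be read off the sample.

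**Algorithm compatible**

```
input : u, u', the sample S_n
m ← 1 + ⌊(log₂ n)^(1/6)⌋
compute the visible scores at level m of the patterns of size at most m
return true if they all lie in [2/m, 1 − 2/m]
            and any two of them differ by at most 2/m,
       false otherwise
```

A pattern with a visible score has $uxy^mz$ or $u'xy^mz$ in $S_n$. It is determined by this string, the choice of $u$ or $u'$, and the lengths $|x|$ and $|y|$. So there are at most $2\|S_n\|^2$ candidates, each needing $2m^4$ look-ups. Since *learn-structure* handles only prefixes of sample strings, it makes at most $\|S_n\|^2$ tests. The total time is therefore polynomial.

**Convergence of the algorithm.**

Let $W_q=\{w:\delta(w)=q\}$. By (1), $p(W_qv)=\mu_q\,p_q(v)$, where $\mu_q=\sum_{w\in W_q}p(wX^*)$ is positive. It is also finite, as one sees by choosing $v$ with $p_q(v)>0$. For $q\ne q'$, the probability that the expert presents a string of $W_qv$ before any string of $W_{q'}v$ is thus

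$$\frac{\mu_q\,p_q(v)}{\mu_q\,p_q(v)+\mu_{q'}\,p_{q'}(v)}.\tag{3}$$

Let $P(q,q',L)$ be the limiting average of (3) as $v$ runs through the strings of $L$ for which (3) is defined. Any order of enumeration will do for what follows.

**Definition 2** [Hig98]

An sdfa is *order-distinguishable* if for all states $q\neq q'$ there are strings $s,t$ such that both states generate infinitely many strings in each of $sX^*$ and $tX^*$, and $P(q,q',sX^*)\neq P(q,q',tX^*)$.

In [Hig98] the averaging is left implicit. There $P(q,q',L)$ is the quantity estimated by a frequency in which each $v\in L$ counts once, as it does here. An average with fixed positive weights cannot be meant: it would admit both automata of the example, with $s=\lambda$ and $t=a$, and the theorem would be false.

We need only a weaker property. Call an sdfa *separated* if, for all states $q\ne q'$ and all $c>0$,

$$p_q(v)\neq c\,p_{q'}(v)\quad\text{for infinitely many }v.$$

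An order-distinguishable sdfa is separated. Otherwise, for some pair of states, (3) would be constant apart from finitely many $v$, and both averages in Definition 2 would equal that constant.

**Lemma 2**

*Let $A$ be separated and $\delta(u)\ne\delta(u')$. Among the patterns for which the sequence $\pi(xy^kz)$, $k\ge1$, is defined, there is either*

*(a) one whose sequence tends to 0 or to 1 at least exponentially fast, or*

*(b) two whose sequences are constant, with different values.*

**Proof**

Call $v$ *long* if $|v|\ge(|Q|+1)^2$ and $\pi(v)$ is defined. Long strings exist, by separation.

Add a dead state to $A$, and read a long string $v$ from $\delta(u)$ and $\delta(u')$ simultaneously. Some pair of states repeats, so $v=xyz$ where $y\neq\lambda$ labels a loop in both runs. Let $\beta,\beta'>0$ be the probabilities of the two loops, taking 1 for a loop at the dead state. For all $k\ge1$,

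$$\pi(xy^kz)=\frac{\beta^{k-1}p(uv)}{\beta^{k-1}p(uv)+\beta'^{\,k-1}p(u'v)}.$$

This gives (a) unless $0<\pi(v)<1$ and $\beta=\beta'$, in which case the sequence is constantly $\pi(v)$.

So if both (a) and (b) fail, $\pi$ takes a single value in $(0,1)$ on all long strings. By (1), $p_{\delta(u)}$ is then a fixed positive multiple of $p_{\delta(u')}$ on all strings of length at least $(|Q|+1)^2$. This contradicts separation. ◇

**Proposition 2**

*Let $A$ be separated. Eventually, compatible$(u,u')$ returns true if and only if $\delta(u)=\delta(u')$.*

**Proof**

For $m>\max(|u|,|u'|)$, the $m^4$ races of a pattern involve disjoint pairs of strings, because $|v_{j+1}|\ge|v_j|+m$. By Lemma 1 they are independent. By (2), the score differs from its mean by more than $1/m$ with probability at most $2e^{-2m^2}$. There are at most $(|X|+1)^{3m}$ patterns of size at most $m$. The product of these two bounds is summable over $m$, and $m\to\infty$ with $n$. So by Borel–Cantelli, eventually

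> (∗) for every pattern of size at most $m$, the score at level $m$, if defined, is within $1/m$ of its mean.

This covers all scores, so it does not matter which of them the sample makes visible.

Suppose $\delta(u)=\delta(u')$. By (1), all the means equal the constant $p(uX^*)/(p(uX^*)+p(u'X^*))$, which lies in $(0,1)$. By (∗) the test eventually returns true.

Suppose $\delta(u)\neq\delta(u')$, and fix the one or two patterns given by Lemma 2. We first check that their scores are eventually visible. A string $w$ of positive probability has $p(w)\ge\eta^{|w|+1}$, where $\eta$ is the least positive value of $P$. Each of our races contains such a string, of length $O(m^5)=o(\log n)$, and hence of probability at least $n^{-1/2}$ for large $n$. The first $n$ draws therefore miss one of these races with probability at most $2m^4e^{-\sqrt n}$. This is summable over $n$, and Borel–Cantelli applies.

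In case (a), all the exponents $jm$ are at least $m$, so the mean score is within $o(1/m)$ of 0 or 1. By (∗) the score is eventually outside $[2/m,1-2/m]$. In case (b), the two scores tend to different limits by (∗), so eventually they differ by more than $2/m$. Either way the test eventually returns false. ◇

**Proof of part 2 of the theorem**

Let $U$ be the finite set of strings $u$ with $|u|\le|Q|$ and $\delta(u)$ defined. Eventually every member of $U$ is a prefix of a sample string, and those of positive probability are in the sample. By Proposition 2, the test is eventually correct on all pairs of distinct members of $U$.

As long as the answers are correct, the members of $R$ reach distinct states. Since $R$ is closed under prefixes, its members then have length less than $|Q|$, so the next test again concerns members of $U$. By induction all the answers are correct. Thus *learn-structure* performs a breadth-first traversal of $A$ and returns its structure. ◇

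To identify the whole sdfa, pass the inferred structure to the algorithm of section 3, using arbitrary probabilities when $y$ does not exist or $N=0$. From some point on the structure is the true one, and part 1 applies. The two examples give the last sentence of the theorem.

## Conclusion

Both parts of the theorem come from loops. A loop at the initial state supplies unseen prefixes, each followed by a fresh string of the target distribution. A loop common to two runs supplies independent races whose odds form a geometric sequence. The proof of part 2 applies to all separated sdfa, with arbitrary real probabilities.

As in [Hig98], it is the running time that is polynomial, and no bound is claimed on the amount of data. The level $m$ was chosen to keep the proof short and grows far too slowly for practical use. We leave open the question, raised in [Hig98], of which automata can be learned from polynomially many examples given by an expert.
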